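# A Short Proof that Greedy Active Estimation Improves the Shapley Fairness Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled Shapley values are only approximately fair. Zhou, Xu, Sim, Foo and Low (2023) bound the probability of unfairness through a *minimum fidelity score*. Their main result ranks three estimators by this score: *greedy active estimation* (GAE) is at least as good as greedy selection alone, which is at least as good as Monte Carlo (MC). We prove this ranking from one sorted table and one variance identity. The proof needs neither Lagrange multipliers nor a formula for the greedy allocation. It also frees the ranking from an assumption of the original proof, namely that the budget can make all scores exactly equal. Under that assumption we recover both equality conditions, correcting a slip in one of them. Without it, we give exact criteria for equality.

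## 1 Introduction

Let $N$ be a set of $n$ players, such as training examples, and let $v$ be a real-valued utility on its subsets. The *Shapley value* (SV) of player $i$ (Shapley 1953) is

$$
\phi_i=\mathbb E[\sigma_i(\pi)],\qquad \sigma_i(\pi)=v(P_i^\pi\cup\{i\})-v(P_i^\pi), \tag{1}
$$

where $\pi$ is a uniformly random ordering of $N$ and $P_i^\pi$ is the set of players before $i$. In practice, $\phi_i$ is replaced by a sample mean $\varphi_i$ (Castro, Gómez and Tejada 2009). Zhou et al. (2023) show that a high minimum fidelity score guarantees approximate fairness (their Proposition 1) and that greedy selection maximises this score (Proposition 2). These lead to their main result, the ranking of GAE, greedy selection and MC (Proposition 3). We keep their numbering.

Their proof is the only one of the ranking that we know. It answers two questions.

*(i) What does greedy selection achieve with a given budget?* For the ranking, Zhou et al. assume that all scores can be made equal, solve for the allocation, and compare the resulting formulas. Such proportional allocations are also the benchmark for estimating several means (Antos, Grover and Szepesvári 2010; Carpentier et al. 2015). We observe instead that greedy selection is Adams's method of apportioning seats (Balinski and Young 1982), so its minimum score is an order statistic of a table. The table description of such methods is classical and underlies the algorithms of Cheng and Eppstein (2014) and Reitzig and Wild (2015). Pukelsheim and Rieder (1992) use the maximin property of Adams's method to round experimental designs.

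*(ii) Why does importance sampling help?* Zhou et al. find the best proposal with a Lagrangian, substitute it into an expanded variance, subtract the MC variance, and apply the Cauchy–Schwarz inequality. O'Brien, El Gamal and Rajagopal (2014) make a related calculation for stratified sampling. We use instead the Jensen argument of Llorente et al. (2022, Sec. 4.1), written as an identity.

Both tools are therefore known, and we prove them from scratch. Our contributions are:

- A short proof of the ranking and its equality conditions (Proposition 3). The same table proves the optimality of greedy selection (Proposition 2).
- The removal of the equal-score assumption from the ranking, with exact equality criteria in its absence (Corollary 1).
- Three-player examples showing that our adjustments to the printed equality conditions are necessary (Sec. 5).

## 2 Preliminaries

**Fidelity scores.** Fix tolerances $\epsilon_1>0$ and $\epsilon_2\ge0$, and put $\xi=\epsilon_2/\epsilon_1$. We assume $|\phi_i|+\xi>0$, which is automatic if $\epsilon_2>0$. The *fidelity score* (FS) of an unbiased estimate $\varphi_i$, and the minimum FS, are

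$$
f_i=\frac{(|\phi_i|+\xi)^2}{\mathbb V[\varphi_i]},\qquad \underline f=\min_{i\in N}f_i .
$$

**Budgets.** An *allocation* of a budget $m\ge n$ is a vector of nonnegative integers $m_i$ with sum $m$. If $\varphi_i$ averages $m_i$ independent samples from a fixed distribution, then

$$
f_i=m_ir_i, \tag{2}
$$

where the *invariability* $r_i\in(0,\infty]$ is the FS of one sample. Zero variance gives $r_i=\infty$, and an unsampled player has score $0$. Vectors are compared coordinatewise.

MC takes $m_i=m/n$, so statements about MC presume that $n$ divides $m$ (see Appendix A otherwise). *Greedy selection* gives each successive sample to a player of lowest current score, with ties broken arbitrarily. As in the proofs of Zhou et al., the methods use the true invariabilities and the exact optimal proposal.

## 3 Approximate Fairness via the Minimum Score

Write $e_i=\epsilon_1|\phi_i|+\epsilon_2$.

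**Definition 1** (Zhou et al. 2023). The estimates are *$(\epsilon_1,\epsilon_2,\delta)$-Shapley fair* if, with probability at least $1-\delta$, the following hold for all $i$ and all $j\ne i$.

- **A1.** If $\phi_i=0$, then $|\varphi_i|\le\epsilon_2$.
- **A2.** If $\phi_i=\phi_j$, then $|\varphi_i-\varphi_j|\le e_i+e_j$.
- **A3.** If $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$, then $\varphi_i-\varphi_j>-e_i-e_j$.

The original A3 has a strict premise, so our version implies it.

**Proposition 1.** *Let $p=1/(\epsilon_1^2\underline f)$. Unbiased estimates are $(\epsilon_1,\epsilon_2,\delta)$-Shapley fair with $\delta=np$. If they are independent and $p\le1$, one may take $\delta=1-(1-p)^n$.*

A larger $\underline f$ thus gives a better guarantee. The condition $p\le1$ is implicit in the original. Our proof folds the Chebyshev and union bounds of Zhou et al. into one inequality. All proofs are in Appendix B.

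## 4 Ranking the Estimators

### 4.1 Greedy Selection via a Sorted Table

Form a table whose $i$-th row lists the successive scores of player $i$:

$$
0,\quad r_i,\quad 2r_i,\quad 3r_i,\quad\dots
$$

Let $T(\mathbf r)$ be the $(m+1)$-th smallest entry of the table, counting repetitions. Raising entries cannot lower an order statistic, so $T$ is nondecreasing in $\mathbf r$.

**Definition 2.** An allocation $\mathbf b$ *balances* $\mathbf r$ if all the scores $b_ir_i$ equal one finite number $L$. If such an allocation of $m$ exists, we call $\mathbf r$ *balanced*.

Balance is the assumption that Zhou et al. introduce in the proof of their Proposition 3.

**Proposition 2.**

1. *Every allocation has $\underline f\le T(\mathbf r)$, and greedy selection attains $T(\mathbf r)$.*
2. *Suppose $\mathbf b$ balances $\mathbf r$. Let $\mathbf 0<\mathbf r'\le\mathbf r$, and let $\mathbf h\ge\mathbf 0$ be a real vector with sum $m$. Then $\min_ih_ir_i'\le T(\mathbf r)$, with equality iff $\mathbf h=\mathbf b$ and $\mathbf r'=\mathbf r$.*

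The idea is that each sample crosses out one entry, and greedy selection crosses out the smallest ones. The sampling distribution is arbitrary here, since it enters only through $\mathbf r$.

### 4.2 Importance Sampling via a Variance Identity

Fix a player $i$. A *proposal* is a distribution $q$ on $\{0,\dots,n-1\}$. To obtain one sample, draw $C\sim q$, draw $\pi$ uniformly subject to $|P_i^\pi|=C$, and return

$$
X=\frac{\sigma_i(\pi)}{n\,q(C)} .
$$

The uniform proposal gives a uniform $\pi$ and $X=\sigma_i(\pi)$. Define

$$
s_c=\sqrt{\mathbb E\big[\sigma_i(\pi)^2\ \big|\ |P_i^\pi|=c\big]},\qquad \bar s=\frac1n\sum_{c=0}^{n-1}s_c .
$$

GAE is greedy selection with the proposals $q_i^*(c)=s_c/(n\bar s)$. If $\bar s=0$, take $q_i^*$ uniform.

**Lemma 1.** *If $q(c)>0$ whenever $s_c>0$, then $\mathbb E[X]=\phi_i$ and*

$$
\mathbb V[X]=\bar s^{\,2}-\phi_i^2+\mathbb V\!\left[\frac{s_C}{n\,q(C)}\right]. \tag{3}
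$$

*In particular, $q_i^*$ minimises $\mathbb V[X]$.*

From now on, $\mathbf r$ denotes the invariabilities under uniform sampling and $\mathbf r^*$ those under the $q_i^*$. Let $\underline f_{\rm GAE}$, $\underline f_{\rm greedy}$ and $\underline f_{\rm MC}$ be the minimum scores of GAE, greedy selection with uniform sampling, and MC, each with budget $m$.

**Proposition 3 (Main result).** *For every utility $v$,*

$$
\underline f_{\rm GAE}\ \ge\ \underline f_{\rm greedy}\ \ge\ \underline f_{\rm MC}.
$$

*If $\mathbf r^*$ is balanced, the first inequality is an equality iff*

> *(a) for every $i$, a sample has the same variance under $q_i^*$ as under uniform sampling, that is, $\mathbf r^*=\mathbf r$.*

*If $\mathbf r$ is balanced, the second inequality is an equality iff*

> *(b) all the $r_i$ are equal.*

By (3), condition (a) says that, for each player, $s_c$ does not depend on $c$.

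*Remark.* The printed statement of Zhou et al. differs in two ways. It leaves balance to the proof, and it writes (b) with $\mathbf r^*$, whereas its proof derives (b) with $\mathbf r$. Sec. 5 shows that the equality conditions are false if balance is dropped or if $\mathbf r^*$ is used in (b).

The table also settles equality for unbalanced budgets.

**Corollary 1.** *Suppose some $r_i$ is finite (otherwise all three scores are infinite). Then*

$$
\underline f_{\rm GAE}=\underline f_{\rm greedy}\iff\sum_i\big\lfloor \underline f_{\rm greedy}/r_i^*\big\rfloor>m-n,
$$

$$
\underline f_{\rm greedy}=\underline f_{\rm MC}\iff\sum_i\big\lfloor \underline f_{\rm MC}/r_i\big\rfloor>m-n .
$$

*The first equality holds for every budget if (a) holds, and for only finitely many budgets otherwise. The same is true of the second equality and (b).*

## 5 Examples

**Setting.** Take $n=3$, $v(\emptyset)=0$, and $v(S)=6-\sum_{i\in S}d_i$ for $S\neq\emptyset$, where $0<d_i<6$. Player $i$ contributes $6-d_i$ when first and $-d_i$ otherwise. Hence $\phi_i=2-d_i$, the uniform variance is $8$, and $\bar s=2+d_i/3$. By (3), the variance under $q_i^*$ is $8d_i(6-d_i)/9$.

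- *Game I* has $\mathbf d=(1,3,3)$ and $\xi=1$. Then $\mathbf r=(\frac12,\frac12,\frac12)$ and $\mathbf r^*=(\frac9{10},\frac12,\frac12)$.
- *Game II* has $\mathbf d=(2,3,3)$ and $\xi=8+6\sqrt2$, so that $9\xi^2=8(1+\xi)^2$. With $\rho=(1+\xi)^2/8$, we get $\mathbf r=(\frac89\rho,\rho,\rho)$ and $\mathbf r^*=(\rho,\rho,\rho)$.

| Game | $m$ | GAE allocation | Greedy allocation | $\underline f_{\rm GAE}$ | $\underline f_{\rm greedy}$ | $\underline f_{\rm MC}$ |
|---|---|---|---|---|---|---|
| I | 69 | (15, 27, 27) | (23, 23, 23) | $27/2$ | $23/2$ | $23/2$ |
| II | 75 | (25, 25, 25) | (27, 24, 24) | $25\rho$ | $24\rho$ | $200\rho/9$ |
| I | 6 | (2, 2, 2) | (2, 2, 2) | $1$ | $1$ | $1$ |
| II | 6 | (2, 2, 2) | (2, 2, 2) | $2\rho$ | $16\rho/9$ | $16\rho/9$ |

**Condition (b) must use $\mathbf r$.** In the first two rows, both $\mathbf r$ and $\mathbf r^*$ are balanced. These rows show that equality of the $r_i^*$ is neither necessary nor sufficient for $\underline f_{\rm greedy}=\underline f_{\rm MC}$.

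**The equality conditions need balance.** In the third row, GAE ties with greedy selection although (a) fails. In the fourth, greedy selection ties with MC although (b) fails.

## 6 Discussion and Conclusion

The ranking is a monotonicity statement: importance sampling can only raise the entries of a table, and greedy selection removes its smallest entries. The greedy allocation never has to be computed, which is why the inequalities need no assumption about rounding.

Like the original, our result concerns the methods run with exact parameters. An implementation that estimates them has sample counts that depend on the observed values, and then (2) can fail (see Carpentier et al. 2015). We make no claim about that version.

## Appendix A: Additional Discussion

**Bootstrapping.** Suppose player $i$ starts with $k_i$ samples from its own proposal, and $m$ further samples are allocated. Start row $i$ of the table at $k_ir_i$. The proofs of Proposition 2(1) and of both inequalities in Proposition 3 are unchanged.

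**Budgets not divisible by $n$.** The ranking holds for any rounding of $m/n$ to an allocation, by Proposition 2(1). If $\mathbf r$ is balanced, the second inequality and condition (b) also hold for the unrounded value $\underline f_{\rm MC}=(m/n)\min_ir_i$ used by Zhou et al., because Proposition 2(2) allows real $\mathbf h$.

## Appendix B: Proofs

The proof of the main result consists of B.2–B.4.

### B.1 Proof of Proposition 1

The premise of A3 implies $\phi_i\ge\phi_j$. Indeed, let $\pi'$ be $\pi$ with $i$ and $j$ swapped, and let $S=P_i^\pi\setminus\{j\}$. Then $\pi'$ is uniform and $\sigma_i(\pi)-\sigma_j(\pi')=v(S\cup\{i\})-v(S\cup\{j\})\ge0$.

Put $Z_i=(\varphi_i-\phi_i)^2/e_i^2$, so that $\mathbb E[Z_i]=1/(\epsilon_1^2f_i)\le p$. Suppose every $Z_i<1$. Then A1 holds, and $\varphi_i-\varphi_j>-e_i-e_j$ whenever $\phi_i\ge\phi_j$. This gives A3 and, applied in both orders, A2. Writing $x_+=\max(x,0)$, we therefore have

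$$
\mathbf 1\{\text{A1–A3 hold}\}\ \ge\ \prod_i(1-Z_i)_+\ \ge\ 1-\sum_iZ_i .
$$

The last expression has mean at least $1-np$. Under independence and $p\le 1$, the product has mean at least $(1-p)^n$. ∎

### B.2 Proof of Proposition 2

(1) Whenever player $i$ receives a sample, cross out the first remaining entry of row $i$. By (2), $f_i$ is always the first remaining entry of that row, so $\underline f$ is the smallest remaining entry of the table. After $m$ samples, one of the $m+1$ smallest entries remains, so $\underline f\le T(\mathbf r)$. Greedy selection crosses out a smallest remaining entry at every step, so it attains $T(\mathbf r)$.

(2) Let $L>0$ be the common value of the $b_ir_i$. If $\min_ih_ir_i'\ge L$, then

$$
h_ir_i\ \ge\ h_ir_i'\ \ge\ b_ir_i\qquad\text{for all }i .
$$

So $\mathbf h\ge\mathbf b$. Both vectors sum to $m$, hence $\mathbf h=\mathbf b$, and the display then forces $\mathbf r'=\mathbf r$. Thus the pair $(\mathbf b,\mathbf r)$ has minimum score $L$ and every other pair has less. By part (1), $L=T(\mathbf r)$. ∎

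### B.3 Proof of Lemma 1

Under uniform sampling, $|P_i^\pi|$ is uniform, and $\sigma_i$ vanishes at every size $c$ with $s_c=0$. The weight in $X$ cancels $q$, so

$$
\mathbb E[X]=\frac1n\sum_c\mathbb E\big[\sigma_i(\pi)\ \big|\ |P_i^\pi|=c\big]=\phi_i .
$$

Put $Y=s_C/(nq(C))$. The same cancellation gives $\mathbb E[Y]=\bar s$, and the definition of $s_c$ gives $\mathbb E[X^2\mid C]=Y^2$. Hence $\mathbb E[X^2]=\bar s^{\,2}+\mathbb V[Y]$, which is (3). Under $q_i^*$, the variable $Y$ is constant. ∎

### B.4 Proof of Proposition 3

Lemma 1 gives $\mathbf r^*\ge\mathbf r$. By Proposition 2(1) and the monotonicity of $T$,

$$
\underline f_{\rm GAE}=T(\mathbf r^*)\ \ge\ T(\mathbf r)=\underline f_{\rm greedy}\ \ge\ \underline f_{\rm MC}.
$$

Condition (a) clearly gives equality in the first step. Conversely, if $\mathbf r^*$ is balanced, apply Proposition 2(2) to $\mathbf r\le\mathbf r^*$, with $\mathbf h$ the greedy allocation for $\mathbf r$. Equality forces $\mathbf r=\mathbf r^*$.

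If $\mathbf b$ balances $\mathbf r$, Proposition 2(2) shows that the second step is an equality iff $b_i=m/n$ for all $i$. Since $b_ir_i$ is constant, this is (b). ∎

### B.5 Proof of Corollary 1

For finite $t\ge0$, row $i$ has $\lfloor t/r_i\rfloor+1$ entries that are at most $t$. Therefore

$$
T(\mathbf r)\le t\iff\sum_i\big(\lfloor t/r_i\rfloor+1\big)>m, \tag{4}
$$

and likewise for $\mathbf r^*$. Together with the ranking, this gives both criteria. Condition (a) gives the first equality for every $m$. Under (b), the sum in the second criterion is $m$, which gives the second equality.

Let $H(\mathbf r)=\sum_i1/r_i$. The sum in (4) lies between $tH(\mathbf r)$ and $tH(\mathbf r)+n$, so $T(\mathbf r)/m\to1/H(\mathbf r)$ as $m\to\infty$. The same holds for $\mathbf r^*$, with $1/0=\infty$. If (a) fails, then $1/H(\mathbf r^*)>1/H(\mathbf r)$. If (b) fails, then $1/H(\mathbf r)>\min_ir_i/n=\underline f_{\rm MC}/m$. In each case, the corresponding inequality is strict for all large $m$. ∎
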